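# The Optimal Convergence Rate of Linear Constant-Coefficient Optimization ODEs with Unit Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be $\mu$-strongly convex with a gradient whose Lipschitz constant is less than $L$, and put $\tilde\mu=\mu/(1-\mu/L)$. Tabei and Tanaka (2025) found by a computer search that the system $\dot x-\frac1L\nabla^2f\,\dot x+\nabla f=0$ satisfies $f-f_*=\mathrm O(e^{-\tilde\mu t})$. We determine how far this exponent can be raised among systems $p(D)x+q(D)\nabla f(x)=0$ of arbitrary order. Here $D=d/dt$, the real polynomials $p,q$ satisfy $\deg q\le\deg p$, and the unit-gain condition $p(0)=0$, $p'(0)=q(0)\ne0$ fixes the time scale. In the worst case over objective functions and dimensions, the best exponent is exactly $3\tilde\mu$, and only one ratio $q/p$ attains it. Dimension $\mathrm O(\epsilon^{-1/2}\log(2/\epsilon))$ suffices to exclude exponents above $(3+\epsilon)\tilde\mu$, whatever the order of the system. The proof rests on a sharp inequality of Schwarz type for the transfer function. We also obtain a sharp relation between convergence factor and effective step size for stationary linear methods, with implicit methods allowed.

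## 1 Introduction

We study the minimization of a strongly convex function $f:\mathbb R^n\to\mathbb R$, with minimizer $x_*$ and minimum $f_*$, by means of ordinary differential equations (ODEs). The question is how large the exponent $k$ in an estimate $f(x(t))-f_*=\mathrm O(e^{-kt})$ can be made by the choice of the ODE.

### 1.1 Searching for Fast ODEs

Tabei and Tanaka (2025) [1] enumerate Lyapunov functions symbolically and optimize the coefficients of the ODE along with them. The result they single out, [1, Theorem 7], concerns the system
$$\dot x-\tfrac1L\nabla^2f\,\dot x+\nabla f=0. \tag{1.1}$$
It gives the exponent $\tilde\mu=\mu/(1-\mu/L)$. When $\mu/L>1/2$, this exceeds the exponent $2\mu$ of the gradient flow.

Since $\nabla^2f\,\dot x=D\nabla f(x)$, system (1.1) has the form
$$p(D)x+q(D)\nabla f(x)=0,\qquad p(0)=0\ne q(0),\quad \deg q\le\deg p, \tag{1.2}$$
with real polynomials $p,q$. This form allows any finite number of momentum variables and gradient filters.

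Exponents can be compared only after the time scale is fixed. In (1.1) this is done by giving $\dot x$ and $\nabla f$ equal coefficients. Accordingly, we say that (1.2) has *unit gain* if $p'(0)=q(0)$. Equivalently, the gradient flow of a linear function solves (1.2).

### 1.2 Known Limits on Convergence Rates

For $\ddot x+a\dot x+\nabla f=0$, Aujol, Dossal, and Rondepierre (2022) [2] obtained the exponent $\sqrt{2\mu}$ at $a=3\sqrt{\mu/2}$. After rescaling to unit gain, this is $3\mu$. Pasechnyuk-Vilensky and Takáč (2026) [3] determined the exact exponent of this equation for every $a>0$, when no bound is placed on $L$.

For a *given* discrete method, the exact worst-case rate is characterized by mixtures of spirals [3, 4, 5]. Optimization over methods of arbitrary order has been carried out for prescribed classes of certificates [6, 7]. Lower bounds for ODEs under a different normalization appear in [8]. These results do not determine the best exponent among unit-gain systems.

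### 1.3 Motivation and Research Objective

A search for Lyapunov functions cannot tell whether a larger search would find a faster system. We therefore seek a bound that holds for every unit-gain system and does not depend on a method of proof. We show that the unique optimum is
$$\dot x-\tfrac1L\nabla^2f\,\dot x+v=0,\qquad m\dot v+v=\nabla f,\qquad m=\frac{2}{9\tilde\mu}. \tag{1.3}$$
This is (1.1) with the gradient replaced by a moving average. It has $p=s+ms^2$ and $q=1-p/L$.

**Table 1.** Worst-case exponents over all dimensions, for $\mu$-strongly convex functions with smoothness constant less than $L$.

| Systems | Objective function | Exponent | Reference |
|---|---|---|---|
| (1.1) | General | At least $\tilde\mu$ | [1, Theorem 7] |
| (1.1) | General | Exactly $2\tilde\mu$ | Theorem 3 |
| Best unit-gain system | General | Exactly $3\tilde\mu$ | Theorem 2 (main result) |
| Best unit-gain system | Quadratic | Exactly $4\tilde\mu$ | Remark 1 |

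The guarantee for (1.3) follows from the argument of [2] after a change of variables. Our main contributions are the matching bound for all orders, the uniqueness of the optimum, and a dimension bound independent of the order.

### 1.4 Organization of the Paper

Section 2 fixes the setting, and Section 3 recalls known tools. Section 4 constructs slow trajectories. Section 5 contains the results for ODEs, Section 6 their time-discrete version, and Section 7 the conclusion. Appendix A proves a lemma on initial conditions.

## 2 Mathematical Preliminaries

### 2.1 Notation

Fix $0<\mu<L$, and put $\kappa=L/\mu$ and $\ell=L-\mu$. Let $\mathcal F_n$ be the set of $\mu$-strongly convex functions on $\mathbb R^n$ that are $L'$-smooth for some $L'<L$. The strict inequality makes (1.1) nonsingular. Remark 2 treats the case $L'\le L$.

We take $x_*=0$ and $f_*=0$, and read $\nabla^2f\,\dot x$ as $D\nabla f(x)$. We identify $\mathbb C$ with $\mathbb R^2$. Put
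$$u=\nabla f(x)-\mu x,\qquad y=Lx-\nabla f(x),\qquad A=p+\mu q,\qquad B=p+Lq,\qquad T=B/A .$$
Then $u+y=\ell x$, and (1.2) becomes $A(D)y+B(D)u=0$. The rational function $T$ is nonconstant and determines $q/p$. For a unit-gain system,
$$T(0)=\kappa,\qquad T'(0)/T(0)=-1/\tilde\mu. \tag{2.1}$$
For $f\in\mathcal F_n$, the map $x\mapsto y$ is a bi-Lipschitz bijection. Hence $f$, $\|x\|^2$, and $\|y\|^2$ are comparable.

### 2.2 Terminology

Write $q/p=b+\widehat W$, where $b$ is a constant and $\widehat W$ is the Laplace transform of an exponential polynomial $W$.

**Definition 1 (Solution from rest).** A continuous curve $x$ on $[0,\infty)$ is a *solution from rest* if, for some $x_0$,
$$x(t)+b\nabla f(x(t))=x_0-\int_0^tW(t-r)\nabla f(x(r))\,dr. \tag{2.2}$$

This describes a system that is stationary until the gradient is switched on at time $0$. It depends only on $q/p$, so we assume that $p$ and $q$ are coprime.

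**Definition 2 (Exponents).** Let $k_n(p,q)$ be the supremum of those $k$ for which $f(x(t))=\mathrm O(e^{-kt})$ holds for every $f\in\mathcal F_n$ and every solution from rest. Put $k(p,q)=\inf_nk_n(p,q)$. Define $k_{\rm quad}(p,q)$ in the same way, using only $f=\lambda x^2/2$ on $\mathbb R$ with $\mu\le\lambda<L$.

The sequence $k_n$ is nonincreasing, and $k_n\le k_{\rm quad}$. Restricting to solutions from rest strengthens our impossibility results. Our Lyapunov estimates hold for arbitrary initial data.

## 3 Known Tools

### 3.1 Convex Interpolation

The next two lemmas are forms of the interpolation theorem of Taylor, Hendrickx, and Glineur (2017) [9].

**Lemma 1.** Let $f$ be $\mu$-strongly convex and $L$-smooth, and put $H(x)=\ell\,(f(x)-\frac\mu2\|x\|^2)-\frac12\|u\|^2$. Then
$$H(x')\ge H(x)+\langle u,y'-y\rangle$$
for all $x,x'$. Consequently $0\le H\le\langle u,y\rangle$, and $\dot H=\langle u,\dot y\rangle$ almost everywhere along locally Lipschitz curves.

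*Proof.* The function $f_0=f-\frac\mu2\|\cdot\|^2$ is convex and $\ell$-smooth, so
$$\ell f_0(x')\ge\ell f_0(x)+\langle u,\ell(x'-x)\rangle+\tfrac12\|u'-u\|^2.$$
Substituting $\ell x=u+y$ gives the inequality. Taking $x=0$ or $x'=0$ gives the bounds on $H$. Applying the inequality in both directions gives the derivative. ∎

**Lemma 2.** Let $\theta\ge0$, and suppose that a family $(u_i,y_i,h_i)$ satisfies
$$h_j-h_i-\langle u_i,y_j-y_i\rangle\ge\tfrac\theta2\|u_j-u_i\|^2\quad\text{for all }i,j.$$
Then some $\mu$-strongly convex and $(\mu+\frac{\ell}{1+\theta})$-smooth function $f$ satisfies $\nabla f(x_i)=\mu x_i+u_i$ at the points $x_i=(u_i+y_i)/\ell$.

*Proof.* By the hypothesis, the closed convex function
$$\Phi(z)=\sup_i\left[h_i-\tfrac\theta2\|u_i\|^2+\langle u_i,z-y_i+\theta u_i\rangle\right]$$
has the subgradient $u_i$ at $y_i-\theta u_i$. Its Moreau envelope $\Psi$ with parameter $1+\theta$ is convex and $\frac1{1+\theta}$-smooth, and $\nabla\Psi(y_i+u_i)=u_i$. Take $f(x)=\frac\mu2\|x\|^2+\Psi(\ell x)/\ell$. ∎

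### 3.2 The Gain-Margin Argument of Tannenbaum (1980) [10]

Let $f=\lambda x^2/2$ with $1+b\lambda\ne0$, and let $X_\lambda$ be the solution from rest with $X_\lambda(0)=1$. Its Laplace transform is
$$\widehat X_\lambda(s)=\frac{(1+b\lambda)\,p(s)}{s\,(p(s)+\lambda q(s))}. \tag{3.1}$$

**Lemma 3.** If $k_{\rm quad}\ge2\rho>0$, then $T$ maps $\{\operatorname{Re}s>-\rho\}$ into $\mathbb C\setminus(-\infty,0]$.

*Proof.* Let $\lambda\in(\mu,L)$ and $1+b\lambda\ne0$. Every root of $p+\lambda q$ is a pole of (3.1), so none lies in this half-plane. These roots are the points where $T=-(L-\lambda)/(\lambda-\mu)$. Thus $T$ omits all negative numbers, with at most one exception. Since $T$ is an open map to the Riemann sphere, it omits all of $(-\infty,0]\cup\{\infty\}$. ∎

Under this hypothesis we define the *phase*
$$\phi_\rho(\omega)=-\arg T(\rho(-1+i\omega))$$
by taking the limit from inside the half-plane. It exists for all but finitely many $\omega$. If $k_{\rm quad}>2\rho$, it is continuous and $|\phi_\rho|<\pi$.

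For $a>0$ and bounded $\psi$, put
$$J_a[\psi]=\frac4\pi\int_0^\infty\psi(\omega)\frac{a\omega}{(a^2+\omega^2)^2}\,d\omega,\qquad\text{so that}\quad J_a[\pi/2]=\frac1a .$$
Let $F$ be analytic on $\operatorname{Re}z>0$, real on the positive axis, and have bounded imaginary part. Differentiating the Poisson integral of $\operatorname{Im}F$ gives
$$F'(a)=J_a[\operatorname{Im}F(i\,\cdot)]. \tag{3.2}$$
With $F(z)=-\log T(\rho(z-1))$, this yields
$$J_a[\phi_\rho]=-\rho\,T'(s)/T(s),\qquad s=\rho(a-1). \tag{3.3}$$

**Remark 1 (Quadratic functions).** For a unit-gain system, (2.1) and (3.3) give $\rho/\tilde\mu\le J_1[\pi]=2$. Hence $k_{\rm quad}\le4\tilde\mu$. System (1.3) with $m$ changed to $1/(4\tilde\mu)$ attains this bound, because all its characteristic roots have real part $-2\tilde\mu$.

## 4 Construction of Slow Trajectories

Quadratic functions show that the phase is at most $\pi$. We lower this bound with nonquadratic functions, in three steps.

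1. We express convexity along a spiral through a family of functions $M_\tau$.
2. We bound the average phase of every mixture of these functions.
3. We construct a slow trajectory whenever the phase of $T$ is too large for every mixture.

The use of spirals, separation, and auxiliary quadratic coordinates follows [3, 4, 5]. The mixtures are weighted versions of the multipliers of Zames and Falb [11]. Step 2 is what allows all systems to be treated at once.

### 4.1 Convexity along a Spiral

For $C^1$ curves $u,y$, put
$$\mathcal B(t,t')=\int_t^{t'}\langle u(r)-u(t),\dot y(r)\rangle\,dr .$$
This is the left-hand side in Lemma 2 for $h_t=\int_0^t\langle u,\dot y\rangle$. It is additive over orthogonal components.

For $0<\tau<\infty$, let $K_\tau$ be the probability measure with density $\sinh(\tau-r)/(\cosh\tau-1)$ on $[0,\tau]$. Its weak limits are the point mass $K_0$ at $0$ and $K_\infty=e^{-r}dr$. Put $M_\tau(\omega)=\int e^{i\omega r}dK_\tau(r)$ and $M_{-\tau}=\overline{M_\tau}$. Integration gives
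$$M_\tau(\omega)=\frac{\cosh\tau-\cos\omega\tau+i(\omega\sinh\tau-\sin\omega\tau)}{(1+\omega^2)(\cosh\tau-1)},\qquad M_0=1,\qquad M_\infty=\frac1{1-i\omega}. \tag{4.1}$$

Consider $u=Ue^{\rho\zeta t}$ and $y=Ye^{\rho\zeta t}$ with $\zeta=-1+i\omega$. We have
$$\int_0^\tau(e^{\bar\zeta r}-1)\zeta e^{\zeta r}dr=e^{-\tau}\left(\cosh\tau+i\omega\sinh\tau-e^{i\omega\tau}\right).$$
Therefore
$$\mathcal B(t,t')=\tfrac12\Delta^2\operatorname{Re}\left[\bar UY\,M_{\rho(t'-t)}(\omega)\right],\qquad \Delta=|e^{-\rho t}-e^{-\rho t'}|. \tag{4.2}$$

### 4.2 Phase of a Multiplier

A *multiplier* is a function $M=\int M_\tau\,d\nu(\tau)$, where $\nu$ is a probability measure on $[0,\infty]$.

**Lemma 4.** The following hold for every multiplier $M$.

(a) $\operatorname{Re}M(\omega)\ge1/(1+\omega^2)$, and $0\le\arg M(\omega)<\pi/2$ for $\omega\ge0$.

(b) $|M^{(j)}(\omega)|\le j!$ for all $j\ge0$.

(c) $J_a[\arg M]\le1/(a+1)$, with equality only if $M=M_\infty$.

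*Proof.* Part (a) follows from (4.1). For $r\le\tau$,
$$K_\tau((r,\infty))=e^{-r}\left(\frac{1-e^{r-\tau}}{1-e^{-\tau}}\right)^2\le e^{-r}.$$
Thus the $j$-th moment of $K_\tau$ is at most $j!$, which proves (b).

For (c), put $K=\int K_\tau\,d\nu$ and $\widehat K(z)=\int e^{-zr}dK(r)$. This function is bounded on the right half-plane, with boundary values $\overline M$. By (a) and the Poisson formula, its real part is positive. Applying (3.2) to $-\log\widehat K$ gives $J_a[\arg M]=-\widehat K'(a)/\widehat K(a)$. It therefore suffices to show that
$$I_\tau=\int\big(1-(a+1)r\big)e^{-ar}\,dK_\tau(r)$$
is positive for $\tau<\infty$ and zero for $\tau=\infty$.

Directly, $I_0=1$ and $I_\infty=0$. For $0<\tau<\infty$, the density of $K_\tau$ is $e^{-r}g(r)$, where $g$ is proportional to $(e^\tau-e^{2r-\tau})_+$. So $g$ is nonincreasing and nonconstant. Using $I_\infty=0$, we obtain
$$I_\tau=\int_0^\infty\big(1-(a+1)r\big)\Big(g(r)-g\big(\tfrac1{a+1}\big)\Big)e^{-(a+1)r}dr>0. \qquad ∎$$

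### 4.3 From a Phase Excess to an Objective Function

To start the spirals from rest we need the following fact, proved in Appendix A.

**Lemma 5.** Suppose $k_{\rm quad}>0$. There are $\lambda_1,\lambda_2\in(\mu,L)$ and $t_2>0$ such that the curve $X=(X_{\lambda_1},X_{\lambda_2})$, extended by $X(\infty)=0$, satisfies
$$\dot X\ne0\ \text{ on }(0,t_2],\qquad X(t)\ne X(t')\ \text{ for }0\le t\le t_2,\ t<t'\le\infty.$$

**Lemma 6.** Let $0<2\rho<k_{\rm quad}$, let $\Omega\ge1$ be an integer, and let $0<\delta<1$. Let $\psi$ be either $\phi_\rho$ or $-\phi_\rho$. Suppose that no multiplier satisfies
$$\psi\le\frac\pi2+\arg M+\delta\quad\text{on }[0,\Omega]. \tag{4.3}$$
Then there are $n\le C\,\Omega\log(2\Omega/\delta)$, a function $f\in\mathcal F_n$, and a solution from rest such that
$$\liminf_{t\to\infty}e^{2\rho t}f(x(t))>0.$$
Here $C$ is an absolute constant.

*Proof.* **Step 1: a distribution of frequencies.** Put
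$$\Sigma=\{\omega\in[0,\Omega]:\psi(\omega)\ge\pi/2\},\qquad c=\frac{\sin\delta}{1+\Omega^2}.$$
By the hypothesis and Lemma 4(a), each multiplier has a point $\omega\in\Sigma$ at which $\frac\pi2+\delta<\psi-\arg M<\pi$. At that point, $\operatorname{Re}(e^{-i\psi}M)\le-c$.

The kernel $\operatorname{Re}(e^{-i\psi(\omega)}M_\tau(\omega))$ is continuous on the compact set $\Sigma\times[0,\infty]$. The minimax theorem gives a probability measure $\sigma$ on $\Sigma$ such that
$$\int\operatorname{Re}(e^{-i\psi}M_\tau)\,d\sigma\le-c\quad\text{for all }\tau\in[0,\infty].$$

**Step 2: finitely many frequencies.** Put $d=\lceil\log_2(4/c)\rceil$, and divide $[0,\Omega]$ into unit intervals. By Lemma 4(b), on each interval $M_\tau$ is within $2^{-d}$ of its Taylor polynomial of degree $d-1$ at the midpoint.

By Carathéodory's theorem, we can replace $\sigma$ on each interval by at most $2d+1$ atoms in $\Sigma$, preserving its mass and the integrals of $e^{-i\psi}\omega^j$ for $j<d$. The total error is at most $2^{1-d}\le c/2$. We obtain $N\le\Omega(2d+1)$ frequencies $\omega_j$ and weights $\sigma_j>0$ with
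$$\sum_j\sigma_j\operatorname{Re}\left[e^{-i\psi(\omega_j)}M_\tau(\omega_j)\right]\le-\frac c2\qquad(\tau\ge0).$$
Each real part equals $\cos\psi\operatorname{Re}M_\tau+\sin\psi\operatorname{Im}M_\tau$, and the second product is nonnegative. Changing the sign of $\psi$, of $\tau$, or of both cannot increase it. Hence
$$\sum_j\sigma_j\operatorname{Re}\left[e^{-i\phi_\rho(\omega_j)}M_\tau(\omega_j)\right]\le-\frac c2\qquad(\tau\in\mathbb R). \tag{4.4}$$

**Step 3: the spirals.** Put $s_j=\rho(-1+i\omega_j)$ and
$$w(t)=(a_je^{s_jt})_{j=1}^N,\qquad a_j=\left(\frac{\sigma_j}{(1+\omega_j^2)\,|A(s_j)B(s_j)|}\right)^{1/2}.$$
The denominators are nonzero by Lemma 3. Take $t_2$ from Lemma 5 and put $t_1=t_2/2$. Let $\chi$ be smooth, equal to $0$ on $[0,t_1]$, and equal to $1$ on $[t_2,\infty)$.

We prescribe the position $q(D)(\chi w)$ and the gradient $-p(D)(\chi w)$. Taking Laplace transforms shows that they satisfy (2.2) with $x_0=0$. The corresponding variables are $u_1=-A(D)(\chi w)$ and $y_1=B(D)(\chi w)$. Write $\mathcal B_1$ for their function $\mathcal B$.

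For $t,t'\ge t_2$, formulas (4.2) and (4.4) give $\mathcal B_1\ge c\Delta^2/4$. Moreover $\dot u_1$ and $\dot y_1$ are $\mathrm O(e^{-\rho t})$. So for some $C_1$ and all $t,t'\ge0$,
$$|\mathcal B_1(t,t')|+\|u_1(t')-u_1(t)\|^2\le C_1\Delta^2. \tag{4.5}$$

**Step 4: two more coordinates.** For $\Lambda>0$, append the positions $\Lambda X_{\lambda_i}$ with gradients $\lambda_i\Lambda X_{\lambda_i}$, $i=1,2$. They satisfy (2.2). Their variables $u_0,y_0$ have
$$\mathcal B_0(t,t')=\frac{\Lambda^2}2\sum_{i=1}^2(L-\lambda_i)(\lambda_i-\mu)\big(X_{\lambda_i}(t')-X_{\lambda_i}(t)\big)^2 .$$
Choose $\theta>0$ with $\theta\le c/(2C_1)$ and $\theta\le\min_i\frac{L-\lambda_i}{2(\lambda_i-\mu)}$. Then $\frac12\mathcal B_0\ge\frac\theta2\|u_0(t')-u_0(t)\|^2$. We claim that, for large $\Lambda$,
$$\tfrac12\mathcal B_0+\mathcal B_1\ge\tfrac\theta2\|u_1(t')-u_1(t)\|^2\quad\text{for all }t,t'\ge0.$$

- If $t,t'\le t_1$, the terms with index $1$ vanish.
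- If $t,t'\ge t_2$, the claim follows from Step 3.
- The other pairs lie in the compact subset of $[0,\infty]^2$ where $\min(t,t')\le t_2$ and $\max(t,t')\ge t_1$. By Lemma 5, $\|X(t')-X(t)\|/\Delta$ extends to a positive continuous function there. So (4.5) gives the claim for large $\Lambda$.

Lemma 2 now gives $f\in\mathcal F_{2N+2}$ for which the combined curve is a solution from rest. The positions and gradients tend to zero, so $x_*=0$. Finally, $\ell\|x\|\ge\|u_1\|$, and $\|u_1\|$ is a positive multiple of $e^{-\rho t}$ for $t\ge t_2$. ∎

## 5 Results

### 5.1 An Inequality of Schwarz Type

The first result needs no normalization of time.

**Theorem 1.** If a system (1.2) has $k(p,q)\ge2\rho>0$, then
$$\left|\frac{T'(s)}{T(s)}\right|\le\frac1{s+\rho}+\frac1{s+2\rho}\qquad\text{for all real }s>-\rho. \tag{5.1}$$
If equality holds at one point, then $T$ is a constant multiple of $[(s+\rho)(s+2\rho)]^{\pm1}$.

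*Proof.* Fix a sign, and let $\rho_j$ increase strictly to $\rho$. Since $k(p,q)>2\rho_j$, the conclusion of Lemma 6 fails at $\rho_j$. So for $j\ge2$ there is a multiplier $M^{[j]}$ with
$$\pm\phi_{\rho_j}\le\frac\pi2+\arg M^{[j]}+\frac1j\quad\text{on }[0,j].$$
A subsequence of the mixing measures converges weakly on $[0,\infty]$. Along it, $M^{[j]}$ converges pointwise to a multiplier $M$. Also $\phi_{\rho_j}\to\phi_\rho$ outside a finite set. Hence $\pm\phi_\rho\le\pi/2+\arg M$ almost everywhere. By Lemma 4(c),
$$\pm J_a[\phi_\rho]\le\frac1a+\frac1{a+1}.$$
By (3.3), this is (5.1).

Equality forces $M=M_\infty$ and $\pm\phi_\rho=\pi/2+\arctan\omega$ for almost every $\omega>0$. Then
$$\mp\log T(\rho(z-1))-\log z-\log(z+1)$$
has a bounded imaginary part with zero boundary values. It is therefore constant. ∎

### 5.2 Continuous Dynamical Systems with Unit Gain

**Theorem 2 (Optimal exponent).** Let (1.2) have unit gain.

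(a) $k(p,q)\le3\tilde\mu$.

(b) Equality holds if and only if $q/p$ is that of system (1.3).

(c) There is an absolute constant $C$ such that $k_n(p,q)\le(3+\epsilon)\tilde\mu$ whenever $0<\epsilon\le1$ and $n\ge C\epsilon^{-1/2}\log(2/\epsilon)$.

*Proof.* (a) Let $0<2\rho\le k(p,q)$. By (2.1), inequality (5.1) at $s=0$ reads $1/\tilde\mu\le3/(2\rho)$.

(b) Put $\rho=3\tilde\mu/2$. If $k(p,q)=2\rho$, then (5.1) is an equality at $s=0$. By Theorem 1 and (2.1),
$$T(s)=\frac{2\rho^2\kappa}{(s+\rho)(s+2\rho)}.$$
This is the function $T$ of (1.3).

Conversely, (1.3) is equivalent to
$$\ddot y+3\rho\dot y+2\rho^2y+2\rho^2\kappa u=0 .$$
This equation is globally well posed, because $u$ is a Lipschitz function of $y$. Put $\xi=\dot y+2\rho y$, so that $\dot\xi=-\rho\xi-2\rho^2\kappa u$. Following [2], define
$$\mathcal E(t)=e^{2\rho t}\left(\tfrac12\|\xi\|^2+2\rho^2\kappa H\right).$$
Lemma 1 gives
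$$\dot{\mathcal E}=-4\rho^3\kappa\,e^{2\rho t}\big(\langle u,y\rangle-H\big)\le0 .$$
Thus $\xi=\mathrm O(e^{-\rho t})$. Solving $\dot y+2\rho y=\xi$ gives $y=\mathrm O(e^{-\rho t})$, and so $f=\mathrm O(e^{-3\tilde\mu t})$.

(c) Put $2\rho=(3+\epsilon)\tilde\mu$. We may assume $k_{\rm quad}>2\rho$. By (2.1) and (3.3), $J_1[\phi_\rho]=\frac32+\frac\epsilon2$.

Take $\delta=\epsilon/4$ and $\Omega=\lceil2/\sqrt\epsilon\,\rceil$. Suppose that a multiplier satisfied (4.3) with $\psi=\phi_\rho$. Using $\phi_\rho<\pi$ and $\arg M\ge0$ beyond $\Omega$, we would get
$$J_1[\phi_\rho]\le\frac32+\frac{2\delta}\pi+\frac1{1+\Omega^2}<\frac32+\frac\epsilon2 .$$
This is a contradiction, so Lemma 6 applies and proves the claim. ∎

**Remark 2 (Other function classes).** On all $\mu$-strongly convex and $L$-smooth functions, the supremum of the exponent over unit-gain systems is again $3\tilde\mu$. Part (a) applies by inclusion. The value is approached by using (1.3) with a slightly larger $L$.

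The functions of Lemma 6 need not be twice differentiable. When $b\ge-1/L$, they nevertheless rule out any estimate
$$f(x(t))-f_*\le Ce^{-kt}\|x_0-x_*\|^2,\qquad k>3\tilde\mu,$$
on the $C^\infty$ members of all $\mathcal F_n$, with $C$ independent of $f$. Indeed, mollification preserves $\mu$ and $L'$ and approximates $\nabla f$ uniformly. The maps $x\mapsto x+b\nabla f(x)$ remain uniformly strongly monotone. Gronwall's inequality in (2.2) then carries such an estimate to the limit.

### 5.3 Continuous Dynamical System $\dot x+b\nabla^2f\,\dot x+\nabla f=0$

**Theorem 3.** System (1.1) has exponent exactly $2\tilde\mu$, and no value of $b$ gives a larger one.

*Proof.* System (1.1) reads $\dot y=-\tilde\mu(y+\kappa u)$. Since $\langle u,y\rangle\ge0$, the function $e^{2\tilde\mu t}\|y\|^2$ is nonincreasing.

On $f=\lambda x^2/2$ the exponent is $2\lambda/(1+b\lambda)$. If $b\ge-1/L$, this is at most $2\tilde\mu$ at $\lambda=\mu$. If $b<-1/L$, it is negative for $\lambda$ near $L$. ∎

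### 5.4 Continuous Dynamical System $\ddot x+\beta\nabla^2f\,\dot x+\nabla f=0$

Theorem 1 also applies to systems without unit gain. Put
$$\beta=2\sqrt{\frac{L}{\mu(2L-\mu)}},\qquad \rho=\frac{\beta\mu}2=\sqrt{\frac{\mu L}{2L-\mu}}.$$
For this choice, [1, Remark 4] reports the exponent $\rho$.

**Theorem 4.** With this $\beta$, the exponent is at most $2\rho$. It equals $2\rho$ if and only if $L\ge\frac32\mu$.

*Proof.* Put $z=s+\rho$, $c=\beta\ell$, and $\omega_0^2=\mu-\rho^2>0$. Then
$$T=\frac{z(z+c)}{z^2+\omega_0^2}.$$
The condition $L\ge\frac32\mu$ is equivalent to $c\ge\rho$. The function $\mu x^2/2$ shows that the exponent is at most $2\rho$.

If it equals $2\rho$, then (5.1) gives
$$\frac1{z+c}-\frac{2z}{z^2+\omega_0^2}\le\frac1{z+\rho}\qquad(z>0).$$
Letting $z\downarrow0$ yields $c\ge\rho$.

Conversely, let $c\ge\rho$ and put $\xi=\ell(\dot x+\beta\nabla f-\rho x)$. The ODE gives
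$$\xi=(D+\rho)(y+u)+cu,\qquad (D+\rho)\xi=-\omega_0^2y .$$
Define
$$\mathcal E(t)=e^{2\rho t}\left(\frac{\|y\|^2}2+\frac{\|\xi\|^2}{2\omega_0^2}+\langle u,y\rangle-H\right).$$
By Lemma 1, $\mathcal E\ge\frac12e^{2\rho t}\|y\|^2$, and almost everywhere
$$\dot{\mathcal E}=e^{2\rho t}\big((\rho-c)\langle u,y\rangle-2\rho H\big)\le0. \qquad ∎$$

## 6 Time-Discrete Version

Let $S$ be the shift $(Sx)_j=x_{j+1}$. We consider stationary linear methods
$$p(S)x+q(S)\nabla f(x)=0,\qquad p(1)=0,\quad\deg q\le\deg p, \tag{6.1}$$
with coprime real polynomials $p,q$. We assume that the *effective step size* $\eta=q(1)/p'(1)$ is positive and finite. For the heavy-ball method with step $h$ and momentum $\beta$, it is $h/(1-\beta)$. The method is implicit if $\deg q=\deg p$.

**Theorem 5.** Let $0<\rho<1$. Suppose that $\|x_j-x_*\|=\mathrm O(\rho^j)$ for every sequence satisfying (6.1), for every $\mu$-strongly convex and $L$-smooth $f$ in every dimension. Then
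$$1-\rho^2\le\eta\tilde\mu\,\rho\,(2+\rho). \tag{6.2}$$
For each $\rho\in(0,1)$, some method, possibly implicit, satisfies the hypothesis and attains equality.

*Proof.* **Reduction to a phase inequality.** By continuity, it suffices to prove (6.2) when the hypothesis holds with a factor smaller than $\rho$. As in Lemma 3, $T$ then omits $(-\infty,0]\cup\{\infty\}$ on $|z|\ge\rho$, including $z=\infty$. Put $\phi(\omega)=-\arg T(\rho e^{i\omega})$.

Take finitely many points $z_i$ with $|z_i|=\rho$ and weights $\sigma_i>0$. The sequences
$$u_j=(\sqrt{\sigma_i}\,z_i^j)_i,\qquad y_j=(-T(z_i)\sqrt{\sigma_i}\,z_i^j)_i$$
satisfy $A(S)y+B(S)u=0$. Lemma 2 applies with $\theta=0$ and $h_j=h\rho^{2j}$, provided that
$$h(\rho^{2l}-1)\ge\sum_i\sigma_i\operatorname{Re}\left[T(z_i)(1-z_i^l)\right]\quad\text{for all }l\in\mathbb Z.$$
Such an $h$ exists if $\sum_i\sigma_i\operatorname{Re}[T(z_i)N_{l,l'}(z_i)]\le0$ for all $l,l'\ge1$, where
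$$N_{l,l'}(z)=\frac{1-z^l}{1-\rho^{2l}}+\frac{1-z^{-l'}}{\rho^{-2l'}-1}.$$
In that case $\|x_j\|$ would be at least a positive multiple of $\rho^j$, which is excluded.

Let $\mathcal N$ be the closed convex hull of the $N_{l,l'}$ in the continuous functions on $|z|=\rho$. It is compact, since each summand converges uniformly as its index tends to infinity. If every $N\in\mathcal N$ had $\min\operatorname{Re}(TN)<0$, the minimax theorem and equicontinuity would produce points and weights as above. Hence some $N\in\mathcal N$ has $\operatorname{Re}(TN)\ge0$ on the circle. Since $\operatorname{Re}N\ge\frac{1-\rho}{1+\rho}>0$ and $|\phi|<\pi$, we obtain
$$\phi\le\pi/2+\arg N. \tag{6.3}$$

Define
$$J[\psi]=\frac2\pi\int_0^\pi\psi(\omega)\frac{\rho(1-\rho^2)\sin\omega}{|1-\rho e^{i\omega}|^4}\,d\omega .$$
The fraction equals $\sum_jj\rho^j\sin j\omega$. So $J[\operatorname{Im}F(e^{i\omega})]=\rho F'(\rho)$ whenever $F$ is analytic on the closed unit disk and has real coefficients. Taking $F(w)=\log T(\rho/w)$ gives $J[\phi]=1/(\eta\tilde\mu)$. Also $J[\pi/2]=2\rho/(1-\rho^2)$. By (6.3), it remains to prove
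$$J[\arg N]\le\frac{\rho^2}{1-\rho^2}. \tag{6.4}$$

**Proof of (6.4).** By continuity we may take $N$ to be a finite convex combination. Then $N$ is a positive multiple of $1-\mathbb E z^Z$, where $Z$ is a bounded, nonconstant integer random variable. Since $N(\rho^2)=0$, Jensen's inequality gives $\mathbb EZ>0$.

The Wiener–Hopf factorization for a random walk with positive drift [12, Chapters XII and XVIII] states that
$$1-\mathbb Ez^Z=(1-G_+(z))(1-G_-(1/z)).$$
Here $G_+$ and $G_-$ are the generating functions of the strict ascending and weak descending ladder heights, in absolute value. They are polynomials with nonnegative coefficients, and $G_+(0)=0$, $G_+(1)=1$, $G_-(1)<1$.

Setting $z=\rho^2$ gives $G_-(\rho^{-2})=1$. Hence
$$P_+(z)=\frac{1-G_+(z)}{1-z},\qquad P_-(z)=\frac{1-G_-(z/\rho^2)}{1-z}$$
are polynomials with nonnegative coefficients and no zeros in $|z|<1$. On $|z|=\rho$ we have $1/z=\bar z/\rho^2$. So there $N$ is a positive multiple of $|1-z|^2P_+(z)\overline{P_-(z)}$. It follows that
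$$J[\arg N]=\rho^2\left(\frac{P_+'}{P_+}-\frac{P_-'}{P_-}\right)(\rho^2).$$
On $(0,1)$ we have $P_+'/P_+\le1/(1-z)$ and $P_-'/P_-\ge0$. This proves (6.4), and hence (6.2).

**Equality.** Put $c=\kappa(1-\rho)^2$, and consider
$$(S-\rho)(S-\rho^2)y+cS(S+\rho)u=0. \tag{6.5}$$
This has the form (6.1), with $T(1)=\kappa$ and
$$\frac1{\eta\tilde\mu}=-\frac{T'(1)}{T(1)}=\frac{\rho(2+\rho)}{1-\rho^2}.$$
Each step is uniquely solvable, because $x\mapsto y+cu$ is continuous and strongly monotone.

Put $\xi_j=y_j-\rho^2y_{j-1}+cu_j$, so that $\xi_{j+1}=\rho(\xi_j-2cu_j)$. By Lemma 1,
$$\rho^{-2}\|\xi_{j+1}\|^2-\|\xi_j\|^2=-4c\langle u_j,y_j-\rho^2y_{j-1}\rangle\le-4c\big(H(x_j)-\rho^2H(x_{j-1})\big).$$
Thus $\rho^{-2j}\big(\|\xi_j\|^2+4c\rho^2H(x_{j-1})\big)$ is nonincreasing. It follows in turn that $\xi_j$, $u_j$, $y_j$, and $x_j$ are $\mathrm O(\rho^j)$. ∎

Method (6.5) is explicit exactly when $\rho=1-\sqrt{\mu/L}$. It is then the recursion for the query points of the triple momentum method [13].

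Inequality (6.2) implies $1-\rho^2\le3\eta\tilde\mu$, while gradient descent with a small step $\eta$ has $1-\rho^2=2\eta\mu-\eta^2\mu^2$. So at equal small effective step size and large $\kappa$, stationary linear momentum improves the worst-case exponent by a factor of at most about $3/2$.

## 7 Conclusion

The exponent $\mu/(1-\mu/L)$ of [1] can be doubled for the same system and tripled by averaging the gradient. No unit-gain system (1.2), of any order, does better in the worst case over dimensions. Enlarging the search of [1] within this class therefore cannot improve on (1.3).

Systems with time-dependent or matrix-valued coefficients are not covered. Two further problems remain open: the exact optimum in a given small dimension, and the sharp form of (6.2) when only explicit methods are allowed.

## Appendix A. Proof of Lemma 5

Put $\zeta=\lambda/(1+b\lambda)$. By (2.2), $X_\lambda=1-\zeta\,W*X_\lambda$. The Neumann series shows that $X_\lambda(t)=E_t(\zeta)$ for an entire function $E_t$. We first prove that $E_t$ is nonconstant for every $t>0$.

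The value $E_t(\zeta)$ is the sum of the residues of
$$\frac{e^{st}}{s\,(1+\zeta\widehat W(s))}.$$
The function $\widehat W$ has a pole at $0$, so it is not identically zero. Thus $\widehat W(s)\sim cs^{-d}$ at infinity, with $c\ne0$ and $d\ge1$.

Take $\zeta=-1/\widehat W(R)$ and let $R\to+\infty$. The integral over a fixed large circle tends to zero. Outside that circle there are exactly $d$ poles, all simple:
$$s_0=R,\qquad s_j=R\,(e^{2\pi ij/d}+o(1))\quad(0<j<d).$$
Their residues are
$$-\frac{\widehat W(s_j)}{s_j\widehat W'(s_j)}\,e^{s_jt}=\left(\frac1d+o(1)\right)e^{s_jt}.$$
Hence $E_t(\zeta)\sim e^{Rt}/d$, and $E_t$ is nonconstant.

Choose any $\lambda_1\in(\mu,L)$ with $1+b\lambda_1\ne0$. The exponential polynomial $X_{\lambda_1}$ starts at $1$ and tends to $0$, so it equals $1$ at only finitely many positive times. At each of these times, $X_\lambda(t)=1$ holds for at most countably many $\lambda$. Choose $\lambda_2\in(\mu,L)$ outside these sets, with $1+b\lambda_2\ne0$. Then $X(t')\ne X(0)$ for all $t'\in(0,\infty]$.

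By analyticity, $\dot X_{\lambda_1}$ has no zero on some interval $(0,t_3]$. So $X$ is injective on $[0,t_3]$. The compact set $X([t_3,\infty])$ does not contain $X(0)$. It is therefore disjoint from $X([0,t_2])$ for a sufficiently small $t_2\in(0,t_3)$. This $t_2$ has both required properties. ∎
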